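\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{enumitem}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\DeclareMathOperator{\Hess}{Hess}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Steady-state diffusion approximation in Wasserstein distance\\ through a single test function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

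\begin{abstract}
We revisit a theorem of Bonis which bounds, under a curvature-dimension condition, the Wasserstein distance of order $2$ between the invariant measures of a Markov chain and of a diffusion. The theorem is false as stated, already in dimension one. We give a short proof of a corrected version, in which the error terms carry a weight depending only on the diffusion. For uniformly elliptic diffusions whose coefficients have four bounded derivatives, the weight is constant and we recover the original inequality, with its infinite series cut after the first term. The proof applies Taylor's formula to one test function, built from a Kantorovich potential.
\end{abstract}

\section{Introduction}

Let $\mu$ be the reversible measure of a diffusion with generator $\LL$ and semigroup $(P_t)_{t\geq 0}$, and let $\nu$ be the invariant measure of a Markov chain whose jumps imitate this diffusion. Steady-state diffusion approximation asks how far $\nu$ is from $\mu$. The generator form of Stein's method \cite{Barbour}, used for queueing models in \cite{BravermanDai,Gurvich}, answers this question one test function at a time. In the identity
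\[
\int \phi \, d\nu - \int P_T \phi \, d\nu = - \int_0^T \int \LL P_t \phi \, d\nu \, dt,
\]
the invariance of $\nu$ allows one to subtract the generator of the chain from $\LL$, and the difference is estimated by Taylor's formula. Letting $\phi$ range over Lipschitz functions gives bounds on the Wasserstein distance of order $1$, see e.g.\ \cite{FSX}.

For the distance of order $2$, the usual route is that of Ledoux, Nourdin and Peccati \cite{LNP}, who estimate the Fisher information along the semigroup. Bonis \cite{BonisCLT} combined it with a Taylor series for Gaussian targets, a technique developed further in \cite{FangKoike,FSWW}. In Theorem 3 of \cite{Bonis}, which has a precursor in \cite{BonisOld}, he stated a bound for every exponentially ergodic diffusion satisfying a curvature-dimension condition. His argument uses bounds on the derivatives of $P_t\phi$ of all orders, the analyticity of $P_t \phi$ and a long approximation procedure.

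This theorem cannot be proved at full strength, because it is false. We exhibit one diffusion on $\RR$ and a sequence of chains for which the proposed bound tends to zero while the distance tends to infinity. A second example shows that it also fails for a constant diffusion coefficient. What we prove instead is the same bound with the error terms weighted by a function measuring the local regularity of the diffusion. For regular coefficients the weight is constant, and the original inequality follows with a constant that depends on this regularity. This covers the application to nearest neighbor graphs given in \cite{Bonis}.

Our proof goes back to the identity above. If two measures are at distance $w$, there is a function $\phi$ whose integrals against them differ by a multiple of $w^2$ and whose gradient is dominated by a \emph{Lipschitz} function with $L^2$ norm of order $w$. The $L^2$ bound makes the Taylor terms linear in $w$, and the Lipschitz property controls the remainder at the intermediate points of a jump. Four derivatives are then enough, and neither the Fisher information nor a regularization of $\nu$ is needed.

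Several ingredients are borrowed. The reduction to a finite time horizon and the splitting of the time integral come from \cite{Bonis}, and the separate treatment of jumps longer than $\sqrt t$ from \cite{BonisCLT}. Our test function is a Hopf--Lax transform of a Kantorovich potential, a classical object \cite{Villani,Kuwada}. It is also known that functions with Lipschitz gradient control the squared Euclidean Wasserstein distance, see \cite{BB} and the references therein. The derivatives of the semigroup are estimated by Bernstein's method, as in \cite{BL}.

The corrected theorem is stated and proved in Section~\ref{sec:main}. The weight is constructed in Section~\ref{sec:regularization}, and the counterexamples are given in Section~\ref{sec:counter}.

\section{Notations}

The state space $E$ is a connected open subset of $\RR^d$ or the flat torus $(\RR/\ZZ)^d$. On the torus, $y-x$ stands for a shortest representative and $[x,y]$ for the corresponding segment. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Hilbert--Schmidt product and norm of tensors. For a positive-definite matrix $A$ and tensors $u,v$ of order $k$, we set $\langle u,v\rangle_A=\langle u,A^{\otimes k}v\rangle$ and $\|u\|_A^2=\langle u,u\rangle_A$, so that $|\langle u,v\rangle|\leq\|u\|_A\|v\|_{A^{-1}}$.

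Let $b$ be a smooth vector field and $a$ a smooth field of symmetric positive-definite matrices on $E$. We put
\[
\LL f=\langle b,\nabla f\rangle+\langle a,\nabla^2f\rangle,\qquad
\Gamma_1(f,g)=\langle\nabla f,\nabla g\rangle_a,\qquad
\Gamma_2(f)=\tfrac12\LL\Gamma_1(f)-\Gamma_1(f,\LL f),
\]
where $\Gamma_1(f)=\Gamma_1(f,f)$. The distance and the Hessian of the Riemannian metric $a^{-1}$ are denoted by $d_a$ and $\Hess$, and Lipschitz constants refer to $d_a$. Finally, $\Ptwo$ is the set of probability measures on $(E,d_a)$ with a finite second moment, and
\[
W_{2,a}(\alpha,\beta)^2=\inf_\pi\int d_a(x,y)^2\,\pi(dx,dy),
\]
where $\pi$ runs over the couplings of $\alpha$ and $\beta$.

\section{A corrected steady-state approximation bound}
\label{sec:main}

\subsection{Statement}

We make the following assumptions on the diffusion and on the chain.

\begin{assumption}
\label{ass:mu}
\begin{enumerate}[label=(\roman*)]
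\item The space $(E,d_a)$ is complete, and $\LL$ generates a Markov semigroup $(P_t)_{t\geq0}$ which is symmetric with respect to a measure $\mu\in\Ptwo$.
\item For some $\rho\in\RR$, every smooth $f$ satisfies $\Gamma_2(f)\geq\rho\,\Gamma_1(f)$.
\item\label{ass:erg} For some $c\geq1$ and $\kappa>0$, every $\eta\in\Ptwo$ with $\eta\ll\mu$ satisfies $W_{2,a}(\eta P_t,\mu)\leq ce^{-\kappa t}W_{2,a}(\eta,\mu)$ for all $t>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{ass:nu}
The measure $\nu\in\Ptwo$ is invariant for a Markov kernel $K$. If $X$ has law $\nu$ and $Y$ has conditional law $K(X,\cdot)$, then $[X,Y]\subset E$ almost surely.
\end{assumption}

These assumptions are taken from \cite{Bonis}. Completeness is not listed there, but it is a hypothesis of the results of \cite{BGL} used there. Two further conditions of \cite{Bonis} will not be needed: $\|b\|_{a^{-1}}\in L^1(\mu)$, and a Gaussian-type integrability condition on $Y-X$. The latter involves two times $\tau<T$, and holds for all $0<\tau<T$ when $\nu$ has finite support.

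For a tensor field $F$ and a function $M$ on $E$, let
\[
m_k(x)=\int_E(y-x)^{\otimes k}K(x,dy),\qquad
[F]_M=\left(\int_E M^2\,\|F\|_{a^{-1}}^2\,d\nu\right)^{1/2},\qquad [F]=[F]_1 .
\]
Theorem 3 of \cite{Bonis} asserts that, for all $s>0$ and with $C=C(T,\rho,d)$,
\begin{equation}
\label{eq:claim}
\frac{W_{2,a}(\nu,\mu)}{C}\leq \tau[b]+\sqrt\tau+\Big[\frac{m_1}{s}-b\Big]+\Big[\frac{m_2}{2s}-a\Big]+\frac{|\log\tau|}{s}[m_3]+\sum_{k\geq4}\frac{C^{k-1}[m_k]}{s\sqrt{k!\,\tau^{k-3}}}.
\end{equation}
We have replaced the printed factor $\log\tau$ by $|\log\tau|$, which only weakens the assertion.

To correct \eqref{eq:claim}, we call \emph{weight} any continuous function $M:E\to[1,\infty)$ such that
\begin{equation}
\label{eq:weight}
\|\nabla^kP_t\phi\|_a\leq M\,t^{-(k-1)/2}\sqrt{P_t\|\nabla\phi\|_a^2}
\qquad\text{for all }\phi\in C_c^\infty(E),\ 0<t\leq1,\ 1\leq k\leq4 .
\end{equation}
Proposition~\ref{pro:weight} below shows that a weight always exists. Given one, we set
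\[
\overline M(x,y)=\max_{z\in[x,y]}M(z),\qquad
\ell(x,y)=\max_{z\in[x,y]}\|y-x\|_{a^{-1}(z)},\qquad
q(x)=\int_E\overline M(x,y)\,\ell(x,y)^4K(x,dy).
\]

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:mu} and~\ref{ass:nu}, let $M$ be a weight and suppose that $q\in L^2(\nu)$. Then, for all $s,\tau>0$,
\begin{equation}
\label{eq:main}
\frac{W_{2,a}(\nu,\mu)}{C}\leq \tau[b]_M+\sqrt\tau\,[a]_M+\Big[\frac{m_1}{s}-b\Big]_M+\Big[\frac{m_2}{2s}-a\Big]_M+\frac{|\log\tau|}{s}[m_3]_M+\frac{\|q\|_{L^2(\nu)}}{s\sqrt\tau},
\end{equation}
where $C$ depends only on $\rho$, $c$ and $\kappa$.
\end{theorem}

Note that $[a]_M=\sqrt d\,\|M\|_{L^2(\nu)}\geq1$. The weight disappears when, for some $\Lambda\geq1$,
\begin{equation}
\label{eq:reg}
\Lambda^{-1}I_d\leq a\leq\Lambda I_d\qquad\text{and}\qquad\|\nabla^ja\|+\|\nabla^jb\|\leq\Lambda\quad\text{for }1\leq j\leq4 .
\end{equation}

\begin{corollary}
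\label{cor:main}
Let $E$ be $\RR^d$ or the torus. Suppose that Assumptions~\ref{ass:mu} and~\ref{ass:nu} hold, that \eqref{eq:reg} holds on $E$ and that $\EE\|Y-X\|^4<\infty$. Then \eqref{eq:claim} holds for all $s,\tau>0$ with $C=C(\rho,c,\kappa,d,\Lambda)$, even if the terms with $k\geq5$ are deleted.
\end{corollary}

\begin{proof}
By Proposition~\ref{pro:weight}, we can take a constant weight $M=M(\rho,d,\Lambda)$. Since $\ell(x,y)\leq\Lambda\|y-x\|_{a^{-1}(x)}$, we have $q\leq M\Lambda^4\langle m_4,a\otimes a\rangle_{a^{-1}}\leq M\Lambda^4d\,\|m_4\|_{a^{-1}}$, and Theorem~\ref{thm:main} applies unless $[m_4]=\infty$, in which case there is nothing to prove.
\end{proof}

On the torus, \eqref{eq:reg} always holds for some $\Lambda$. Corollary~\ref{cor:main} can therefore replace \eqref{eq:claim} in the study of nearest neighbor graphs in Section 5 of \cite{Bonis}, where constants may already depend on the coefficients.

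\subsection{Proof}

We use the following standard consequences of the first two items of Assumption~\ref{ass:mu}. The diffusion does not explode. For $\phi\in C_c^\infty(E)$, the function $P_t\phi(x)$ is smooth on $[0,\infty)\times E$ and $\partial_tP_t\phi=\LL P_t\phi=P_t\LL\phi$ (Section 3.2 of \cite{BGL}). Moreover, by Theorem 9.7.2 of \cite{BGL} (see also \cite{Kuwada,AGS}),
\begin{equation}
\label{eq:contraction}
W_{2,a}(\eta P_t,\eta'P_t)\leq e^{-\rho t}\,W_{2,a}(\eta,\eta')\qquad\text{for all }\eta,\eta'\in\Ptwo .
\end{equation}
In particular, item~\ref{ass:erg} extends by density to all $\eta\in\Ptwo$.

\subsubsection{The test function}

\begin{lemma}
\label{lem:test}
Let $\alpha,\beta\in\Ptwo$ and $w=W_{2,a}(\alpha,\beta)>0$. There exist $\phi\in C_c^\infty(E)$ and a $1$-Lipschitz function $g$ such that
\[
\|\nabla\phi\|_a\leq g,\qquad\|g\|_{L^2(\alpha)}\leq2w,\qquad\int_E\phi\,d\alpha-\int_E\phi\,d\beta\geq\frac{w^2}{48}.
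\]
\end{lemma}

\begin{proof}
By Kantorovich duality (Theorem 5.10 of \cite{Villani}), there are a set $S\subset E\times E$ carrying an optimal coupling of $\alpha$ and $\beta$ and a function $\psi:E\to\RR\cup\{-\infty\}$ such that, for $(x,y)\in S$, $\psi(x)$ is finite and
\begin{equation}
\label{eq:potential}
\psi(x')-d_a(x',y)^2\leq\psi(x)-d_a(x,y)^2\qquad\text{for all }x'\in E .
\end{equation}
Define
\[
f(z)=\sup_{x'\in E}\big\{\psi(x')-4d_a(x',z)^2\big\},\qquad
g_0(z)=\inf_{(x,y)\in S}\max\{d_a(x,z),d_a(y,z)\}.
\]
The function $g_0$ is $1$-Lipschitz. For $(x,y)\in S$, we have
\begin{equation}
\label{eq:onS}
g_0(x)\leq d_a(x,y),\qquad f(x)\geq\psi(x),\qquad f(y)\leq\psi(x)-d_a(x,y)^2 .
\end{equation}

Let $z\in E$, $(x,y)\in S$ and $r=\max\{d_a(x,z),d_a(y,z)\}$. If $x'$ does at least as well as $x$ in the supremum defining $f(z)$, then \eqref{eq:potential} gives
\[
4d_a(x',z)^2\leq4r^2+\psi(x')-\psi(x)\leq4r^2+d_a(x',y)^2\leq\big(3r+d_a(x',z)\big)^2 .
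\]
The supremum can thus be restricted to $d_a(x',z)\leq3r$, and it is finite by \eqref{eq:potential}. Using these points $x'$ as competitors for $f(z')$ and then minimizing $r$, we get
\[
f(z)-f(z')\leq24\,g_0(z)\,d_a(z,z')+4\,d_a(z,z')^2\qquad\text{for all }z,z'\in E.
\]
Hence $f$ is locally Lipschitz, grows at most quadratically and satisfies $\|\nabla f\|_a\leq24g_0$ almost everywhere. Integrating \eqref{eq:onS} against the optimal coupling gives $\|g_0\|_{L^2(\alpha)}\leq w$ and $\int f\,d(\alpha-\beta)\geq w^2$.

It remains to smooth $f$. Fix $o\in E$. The function $\max(-n,\min(f,n))\,(1-d_a(o,\cdot)/R)_+$ has compact support by completeness, and its gradient is bounded by $24g_0+n/R$. Its integrals against $\alpha$ and $\beta$ tend to those of $f$ as $R\to\infty$ and then $n\to\infty$. Since $a$ and $g_0$ are continuous, mollifying it changes these integrals and this bound by arbitrarily small amounts. We obtain $\tilde f\in C_c^\infty(E)$ with $\|\nabla\tilde f\|_a\leq24(g_0+w)$ and $\int\tilde f\,d(\alpha-\beta)\geq w^2/2$. Take $\phi=\tilde f/24$ and $g=g_0+w$.
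\end{proof}

\subsubsection{Running the diffusion}

Until the end of this section, $C$ denotes constants depending only on $\rho,c,\kappa$. Let $B$ be the right-hand side of \eqref{eq:main}, which we may assume finite, and let $w=W_{2,a}(\nu,\nu P_1)$. Choose an integer $n$ with $ce^{-\kappa n}\leq1/2$. By \ref{ass:erg}, \eqref{eq:contraction} and the triangle inequality,
\begin{equation}
\label{eq:reduction}
W_{2,a}(\nu,\mu)\leq2W_{2,a}(\nu,\nu P_n)\leq2\sum_{j=0}^{n-1}e^{-\rho j}w\leq Cw .
\end{equation}
It is therefore enough to prove that $w\leq CB$, and we may assume $w>0$. Let $\phi$ and $g$ be given by Lemma~\ref{lem:test} for $\alpha=\nu$ and $\beta=\nu P_1$, and let $u_t=P_t\phi$. Then
\begin{equation}
\label{eq:start}
\frac{w^2}{48}\leq\int_E(\phi-P_1\phi)\,d\nu=-\int_0^1\EE[\LL u_t(X)]\,dt .
\end{equation}
Let $G_t=\sqrt{P_t(g^2)}$. For $0<t\leq1$, $1\leq k\leq4$ and $x,z\in E$, we have
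\begin{equation}
\label{eq:G}
\|\nabla^ku_t\|_a\leq Mt^{-(k-1)/2}G_t,\qquad G_t(z)\leq G_t(x)+Cd_a(x,z),\qquad\|G_t\|_{L^2(\nu)}\leq Cw .
\end{equation}
The first inequality follows from \eqref{eq:weight}. Since $g$ is $1$-Lipschitz, Minkowski's inequality gives $\|g\|_{L^2(\eta)}\leq\|g\|_{L^2(\eta')}+W_{2,a}(\eta,\eta')$. The choice $(\eta,\eta')=(\delta_zP_t,\delta_xP_t)$ yields the second inequality, by \eqref{eq:contraction}. The choice $(\nu P_t,\nu)$ yields the third, because $W_{2,a}(\nu P_t,\nu)\leq(1+c)W_{2,a}(\nu,\mu)\leq Cw$ by \eqref{eq:reduction}.

\subsubsection{Comparing the generators}

We bound the integrand of \eqref{eq:start} in two ways. First, \eqref{eq:G} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:small}
|\EE[\LL u_t(X)]|\leq Cw\left([b]_M+\frac{[a]_M}{\sqrt t}\right).
\end{equation}

For the second bound, write $\ell=\ell(X,Y)$, $\overline M=\overline M(X,Y)$ and
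\[
F(\theta)=u_t\big(X+\theta(Y-X)\big),\qquad R_t=F(1)-\sum_{k=0}^3\frac{F^{(k)}(0)}{k!}.
\]
The point $X+\theta(Y-X)$ is within distance $\theta\ell$ of $X$, so \eqref{eq:G} gives
\[
|F^{(k)}(\theta)|\leq\overline M\,\ell\left(\frac{\ell}{\sqrt t}\right)^{k-1}\big(G_t(X)+C\theta\ell\big)\qquad\text{for }0\leq\theta\leq1,\ 1\leq k\leq4 .
\]
If $\ell\leq\sqrt t$, we use $|R_t|\leq\max|F^{(4)}|$. Otherwise, we use $|R_t|\leq\max|F'|+\sum_{k=1}^3|F^{(k)}(0)|$. In both cases,
\[
|R_t|\leq C\,\overline M\left(\frac{\ell^4}{t^{3/2}}\,G_t(X)+r_t\right),
\qquad\text{where }r_t=\min\left(\ell^2,\frac{\ell^5}{t^{3/2}}\right)\text{ satisfies }\int_0^\infty r_t\,dt=3\ell^4 .
\]
Each $F^{(k)}(0)$ is integrable, since $M(X)\ell^k\leq M(X)+\overline M\ell^4$ and $M,q,G_t\in L^2(\nu)$. The invariance of $\nu$ gives $\EE[F(1)-F(0)]=0$, so that
\[
-\EE[\LL u_t(X)]=\int_E\left(\Big\langle\frac{m_1}s-b,\nabla u_t\Big\rangle+\Big\langle\frac{m_2}{2s}-a,\nabla^2u_t\Big\rangle+\Big\langle\frac{m_3}{6s},\nabla^3u_t\Big\rangle\right)d\nu+\frac{\EE[R_t]}{s}.
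\]
Using \eqref{eq:G}, the identity $\EE[\overline M\ell^4\mid X]=q(X)$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eq:large}
|\EE[\LL u_t(X)]|\leq Cw\left(\Big[\frac{m_1}s-b\Big]_M+\frac1{\sqrt t}\Big[\frac{m_2}{2s}-a\Big]_M+\frac{[m_3]_M}{st}+\frac{\|q\|_{L^2(\nu)}}{st^{3/2}}\right)+\frac Cs\,\EE[\overline Mr_t].
\end{equation}

We insert in \eqref{eq:start} the bound \eqref{eq:small} for $t\leq\tau$ and the bound \eqref{eq:large} for $t>\tau$. This gives
\[
w^2\leq CwB+\frac Cs\,\EE[q(X)]\leq CwB+C\sqrt\tau\,\frac{\|q\|_{L^2(\nu)}}{s\sqrt\tau}\leq C(wB+B^2).
\]
Hence $w\leq CB$, and Theorem~\ref{thm:main} is proved. \qed

\section{Local regularization properties of the semigroup}
\label{sec:regularization}

The curvature-dimension condition controls the first derivative of $P_t\phi$. The next three are controlled by the local regularity of the coefficients.

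\begin{proposition}
\label{pro:weight}
Under Assumption~\ref{ass:mu}, a weight exists. If $E$ is $\RR^d$ or the torus and \eqref{eq:reg} holds on $E$, it can be taken equal to a constant depending only on $\rho$, $d$ and $\Lambda$.
\end{proposition}

\begin{proof}
We use two classical forms of the curvature-dimension condition, the gradient bound and Bochner's inequality (Theorem 3.2.3 and Appendix C of \cite{BGL}): for $\phi\in C_c^\infty(E)$ and $u$ smooth,
\begin{equation}
\label{eq:BE}
\Gamma_1(P_t\phi)\leq e^{-2\rho t}P_t\Gamma_1(\phi),\qquad\Gamma_2(u)\geq\rho\,\Gamma_1(u)+\|\Hess u\|_a^2 .
\end{equation}
Let $\zeta\in C_c^\infty(E)$ take values in $[0,1]$, and let $\Lambda$ be such that \eqref{eq:reg} and $\|\nabla\zeta\|+|\LL\zeta|\leq\Lambda$ hold on the support of $\zeta$. We denote by $A\geq1$ constants depending only on $d$ and $\Lambda$. Put
\[
u=P_t\phi,\qquad H=\partial_t-\LL,\qquad U_1=\Gamma_1(u),\qquad U_k=\|\nabla^ku\|^2\quad(k\geq2).
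\]

We first work on the support of $\zeta$. The Christoffel symbols are bounded by $A$, so $U_2\leq A(\|\Hess u\|_a^2+U_1)$. Also $HU_1=-2\Gamma_2(u)$. For $2\leq k\leq4$, Leibniz's rule shows that $H\nabla^ku=\nabla^k\LL u-\LL\nabla^ku$ is a combination of $\nabla u,\dots,\nabla^{k+1}u$ with coefficients bounded by $A$, whence
\[
HU_k\leq-2\Lambda^{-1}U_{k+1}+A\sqrt{U_k}\sum_{j=1}^{k+1}\sqrt{U_j}.
\]
By \eqref{eq:BE} and Young's inequality, there is thus $\lambda=\lambda(d,\Lambda)\in(0,1]$ such that
\[
HU_1\leq-2\lambda U_2+2(1+|\rho|)U_1,\qquad HU_k\leq-2\lambda U_{k+1}+A\sum_{j=1}^kU_j\quad(2\leq k\leq4).
\]
For $\varepsilon\in(0,1]$ and $t\in[0,1]$, let
\[
p_k=(\varepsilon t\zeta^2)^{k-1},\qquad\Phi=\sum_{k=1}^4p_kU_k,
\]
with $p_1=1$. For $2\leq k\leq4$, we have
\[
p_k\leq\varepsilon p_{k-1},\qquad|Hp_k|\leq A\varepsilon p_{k-1},\qquad\Gamma_1(p_k)\leq A\varepsilon p_kp_{k-1},\qquad\Gamma_1(U_k)\leq AU_kU_{k+1}.
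\]
The last two bounds give $2|\Gamma_1(p_k,U_k)|\leq\lambda p_kU_{k+1}+A\varepsilon p_{k-1}U_k$, and so
\[
H(p_kU_k)=p_kHU_k+U_kHp_k-2\Gamma_1(p_k,U_k)\leq-\lambda p_kU_{k+1}+A\varepsilon(p_{k-1}U_k+\Phi).
\]
Choose $\varepsilon=\lambda/A$. The sum over $k$ then telescopes and gives $H\Phi\leq\gamma\Phi$ with $\gamma=5+2|\rho|$. Outside the support of $\zeta$, we have $\Phi=U_1$ and the same inequality follows from \eqref{eq:BE}.

By \eqref{eq:BE} and since $\zeta$ has compact support, $\Phi$ is bounded on $[0,1]\times E$. If $(Z_r)_{r\geq0}$ is the diffusion started at $x$, It\^o's formula therefore shows that $e^{\gamma r}\Phi(t-r,Z_r)$ is a submartingale for $0\leq r\leq t$. Thus
\[
\Phi(t,x)\leq e^{\gamma}P_t\Gamma_1(\phi)(x).
\]
This proves \eqref{eq:weight} on $\{\zeta=1\}$ with a constant $M(\rho,d,\Lambda)$. Any compact set is contained in such a set, and a partition of unity turns these local constants into a weight.

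Suppose finally that \eqref{eq:reg} holds on $E$. On the torus, take $\zeta=1$. On $\RR^d$, take $\zeta=\chi(\cdot/R)$ for a fixed cutoff $\chi$ equal to $1$ near $0$. Since $\|b(x)\|\leq\|b(0)\|+\Lambda\|x\|$, we have $\|\nabla\zeta\|+|\LL\zeta|\leq C(d)\Lambda$ for all large $R$, and we let $R\to\infty$.
\end{proof}

\begin{remark}
The constants $A$ and $1/\lambda$ are polynomial in $\Lambda$. Taking cutoffs on balls of radius one, we see that if $E=\RR^d$ and $a$, $a^{-1}$, $b$ and their first four derivatives grow polynomially, there is a weight of polynomial growth.
\end{remark}

\section{Failure of the unweighted bound}
\label{sec:counter}

\subsection{Context and statement}

The derivation of \eqref{eq:claim} in \cite{Bonis} rests on Proposition 5 of that paper, according to which an estimate of the form \eqref{eq:weight} holds for every $k$ with a constant depending only on $k$, $\rho$ and $d$. Its proof writes an increment of $P_t\phi$ at a point $x$ as $P_t(\psi_\epsilon-\phi)(x)$ and differentiates in $x$ with $\psi_\epsilon$ held fixed, although $\psi_\epsilon$ depends on $x$. The next result shows that no other argument can establish \eqref{eq:claim}.

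\begin{proposition}
\label{pro:counter}
The following examples on $E=\RR$ satisfy all the assumptions of \cite{Bonis}, with $\rho=c=\kappa=1$ and any fixed $T>0$.
\begin{enumerate}[label=(\alph*)]
\item There are one diffusion with $1/4\leq a\leq9/4$ and a sequence of finite chains and of parameters $s,\tau$ along which $W_{2,a}(\nu,\mu)\to\infty$, while the right-hand side of \eqref{eq:claim} tends to $0$ for every $C$.
\item For every $C$, there are a diffusion with $a=1$, a finite chain and parameters $s,\tau$ for which \eqref{eq:claim} fails.
\end{enumerate}
\end{proposition}

By (a), condition \eqref{eq:reg} cannot be dropped from Corollary~\ref{cor:main}, even if the constant may depend on the whole diffusion. By (b), the constant must depend on more than $\rho,c,\kappa,d$ even when $a=1$. We do not claim that four derivatives are the least one can assume.

\subsection{Proof}

In both examples, we set $K(x,\cdot)=\delta_x$ outside the finite state space.

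\paragraph{Proof of (a).}
For $n\geq1$, let $z_n=3n^2$, $h=2/n$, $s=\tau=h^2/2$ and
\[
E_n=\{z_n-n+jh:0\leq j\leq n^2\}\subset[z_n-n,z_n+n].
\]
Consider the Ehrenfest chain on $E_n$: from the point of index $j$, it jumps by $-h$ with probability $j/n^2$ and by $h$ otherwise. Under its invariant measure $\nu_n$, the index is binomial with parameters $n^2$ and $1/2$, so $\nu_n$ has mean $z_n$ and variance $1$. On $E_n$,
\[
m_1(x)=s(z_n-x),\qquad m_2=2s,\qquad m_3=2s\,m_1,\qquad|m_k|\leq(2s)^{k/2}.
\]

We now build one diffusion matching all these chains. Fix $\chi\in C_c^\infty((-1,1))$ with $\chi(v)=v^2/2$ near $0$. Choose $0<r_n\leq1/n$ with $z_nr_n\|\chi'\|_\infty\leq1/2$, and set
\[
\Psi(v)=v+\sum_{n\geq1}\sum_{x\in E_n}z_nr_n^2\,\chi\Big(\frac{v-x}{r_n}\Big).
\]
The summands have disjoint supports, and those of index $n$ are supported in $[z_n/3,\infty)$. Hence $\Psi$ is a smooth diffeomorphism of $\RR$ with $1/2\leq\Psi'\leq3/2$ and $|\Psi''(v)|\leq3\|\chi''\|_\infty|v|$. The image under $\Psi$ of the Ornstein--Uhlenbeck process with generator $\partial_v^2-v\partial_v$ is the diffusion with coefficients
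\[
a(\Psi(v))=\Psi'(v)^2,\qquad b(\Psi(v))=\Psi''(v)-v\Psi'(v).
\]
The map $\Psi$ is an isometry from $\RR$ onto $(\RR,d_a)$ which conjugates the two generators and sends the standard Gaussian measure to $\mu$. Assumption~\ref{ass:mu} is thus inherited with $\rho=c=\kappa=1$. Moreover, $\|b\|_{a^{-1}}\in L^1(\mu)$ because $b$ grows at most linearly.

For $x\in E_n$, we have $\Psi(x)=x$, $\Psi'(x)=1$ and $\Psi''(x)=z_n$. Therefore $a=1=m_2/(2s)$ and $b(x)=z_n-x=m_1(x)/s$ on $E_n$, and $[b]=1$. The right-hand side of \eqref{eq:claim} is at most
\[
s+\sqrt s+2s|\log s|+\sqrt s\sum_{k\geq4}\frac{C^{k-1}2^{k/2}}{\sqrt{k!}},
\]
which tends to $0$. On the other hand, since $\Psi$ fixes the points of $E_n$, $W_{2,a}(\nu_n,\mu)$ is the Euclidean Wasserstein distance between $\nu_n$ and the standard Gaussian measure. It is at least the difference $z_n$ of their means. \qed

\paragraph{Proof of (b).}
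Let $h=1/n$ with $n$ a large integer. Let $\sigma$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,h/2]$ and to $1$ on $[h,\infty)$. Take
\[
V(x)=\frac{x^2}2+\int_0^x\sigma,\qquad a=1,\qquad b=-V',\qquad\mu(dx)\propto e^{-V(x)}dx .
\]
Since $V''\geq1$, Assumption~\ref{ass:mu} holds with $\rho=c=\kappa=1$, and $b\in L^1(\mu)$. For $x\geq0$, the difference $V(-x)-V(x)=\int_0^x(1-\sigma)$ is nonnegative, and it is at least $h$ when $x\geq h/2$. As $|V(x)-x^2/2|\leq|x|$, it follows that the mean of $\mu$ is at least $c_0h$ for an absolute constant $c_0>0$.

We construct a symmetric chain which jumps over $(-h,h)$. Let $\varepsilon=h^2$ and $s=\varepsilon^2/2$. The states are the $x\in\varepsilon\ZZ$ with $h\leq|x|\leq2/\varepsilon-1$. From $x>h$, the chain jumps to $x\pm\varepsilon$ with probability $\frac12\mp\frac{\varepsilon(x+1)}4$. From $h$, it jumps to $h+\varepsilon$ and to $-h$ with respective probabilities
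\[
p=\frac{\varepsilon(1-h-h^2)}{2h+\varepsilon},\qquad p'=\frac{s(2+\varepsilon+\varepsilon h)}{2h(2h+\varepsilon)},
\]
and otherwise stays at $h$. Transitions from negative states are defined by symmetry. Since $\varepsilon p-2hp'=-s(1+h)$ and $\varepsilon^2p+4h^2p'=2s$, we have $m_1=sb$ and $m_2=2s$ at every state. The chain is irreducible, so its invariant measure $\nu$ is symmetric and
\[
W_{2,a}(\nu,\mu)\geq c_0h .
\]

The identity $\EE[Y^2-X^2]=0$ reads $\EE[X^2+|X|]=1$, whence $[b]\leq2$. The identity $\EE[|Y|-|X|]=0$ then gives
\[
\varepsilon p\,\PP(|X|=h)=s\,\EE\big[(|X|+1)1_{|X|>h}\big]\leq\varepsilon^2,
\]
so that $\PP(|X|=h)\leq3h$ for large $n$. Jumps have length at most $2h$ from $\pm h$ and length $h^2$ from the other states. Hence, for $k\geq3$,
\[
\frac{[m_k]}s\leq2h^{2(k-2)}+2\sqrt{3h}\,(2h)^{k-2}\leq6\sqrt h\,(2h)^{k-2}.
\]
Given $C$, fix $0<\delta<c_0/C$ and take $\tau=(\delta h)^2$. As $h\to0$, the right-hand side of \eqref{eq:claim} is $\delta h+O(h^{3/2}|\log h|)$, while its left-hand side is at least $c_0h/C$. Thus \eqref{eq:claim} fails for large $n$. \qed

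\begin{thebibliography}{99}

\bibitem{AGS}
L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\newblock Bakry--\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds.
\newblock {\em Annals of Probability}, 43(1):339--404, 2015.

\bibitem{BGL}
D.~Bakry, I.~Gentil and M.~Ledoux.
\newblock {\em Analysis and Geometry of Markov Diffusion Operators}.
\newblock Springer, 2014.

\bibitem{Barbour}
A.~D. Barbour.
\newblock Stein's method for diffusion approximations.
\newblock {\em Probability Theory and Related Fields}, 84:297--322, 1990.

\bibitem{BL}
M.~Bertoldi and L.~Lorenzi.
\newblock Estimates of the derivatives for parabolic operators with unbounded coefficients.
\newblock {\em Transactions of the American Mathematical Society}, 357(7):2627--2664, 2005.

\bibitem{BB}
K.~Bo{\l}botowski and G.~Bouchitt\'e.
\newblock Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm{P}_2(\RR^d)$.
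\newblock arXiv:2511.00232, 2025.

\bibitem{BonisOld}
T.~Bonis.
\newblock Rates in the Central Limit Theorem and diffusion approximation via Stein's method.
\newblock arXiv:1506.06966, 2015.

\bibitem{BonisCLT}
T.~Bonis.
\newblock Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.
\newblock {\em Probability Theory and Related Fields}, 178, 2020.

\bibitem{Bonis}
T.~Bonis.
\newblock Stein's method for steady-state diffusion approximation in Wasserstein distance.
\newblock arXiv:2202.03928, 2022.

\bibitem{BravermanDai}
A.~Braverman and J.~G. Dai.
\newblock Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems.
\newblock {\em Annals of Applied Probability}, 27(1):550--581, 2017.

\bibitem{FangKoike}
X.~Fang and Y.~Koike.
\newblock From $p$-Wasserstein bounds to moderate deviations.
\newblock arXiv:2205.13307, 2022.

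\bibitem{FSX}
X.~Fang, Q.-M. Shao and L.~Xu.
\newblock Multivariate approximations in Wasserstein distance by Stein's method and Bismut's formula.
\newblock arXiv:1801.07815, 2018.

\bibitem{FSWW}
X.~Fang, Z.-Y. Su, J.~Wang and X.~Wang.
\newblock Sharp fourth-moment Wasserstein CLT bounds.
\newblock arXiv:2610.35354, 2026.

\bibitem{Gurvich}
I.~Gurvich.
\newblock Diffusion models and steady-state approximations for exponentially ergodic Markovian queues.
\newblock {\em Annals of Applied Probability}, 24(6):2527--2559, 2014.

\bibitem{Kuwada}
K.~Kuwada.
\newblock Duality on gradient estimates and Wasserstein controls.
\newblock {\em Journal of Functional Analysis}, 258(11):3758--3774, 2010.

\bibitem{LNP}
M.~Ledoux, I.~Nourdin and G.~Peccati.
\newblock Stein's method, logarithmic Sobolev and transport inequalities.
\newblock {\em Geometric and Functional Analysis}, 25(1):256--306, 2015.

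\bibitem{Villani}
C.~Villani.
\newblock {\em Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
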